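# AN ALMOST SURE VERSION OF STONE'S THEOREM FOR LOCAL AVERAGING REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m_n(x)=\sum_i W_{ni}(x)Y_i$ be a regression estimate based on i.i.d. data, with nonnegative weights that depend only on the covariates and have sum at most one. For an arbitrary distribution of $X$ we give three conditions on the weights that are necessary and sufficient for $m_n(X)\to E(Y|X)$ a.s. for all bounded $Y$. Two are stopping-time and almost sure forms of Stone's conditions. The third is combinatorial: the weights must be small, and their level sets must be approximable by a family of index sets with only $e^{o(k)}$ members of size $k$. The characterization extends to the classes $E|Y|^p<\infty$, $p\ge1$, and to Orlicz classes, when $X$ has no atoms. Atoms are allowed if $p>1$ and tied covariates receive equal weights. Only the first condition changes, and it involves no noise. We also determine when strong consistency passes to all dominated weights, and bound from below the number of observations that a consistent symmetric rule must average.

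## § 1. Introduction

Consider i.i.d. pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $R^d\times R$ with $E|Y|<\infty$. Write $\mu$ for the law of $X$, and estimate $m(x)=E(Y|X=x)$ by

$$m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}\ge0,\quad \sum_{i=1}^n W_{ni}\le1,\tag{1}$$

where the weights are Borel functions of $x,X_1,\dots,X_n$. With $\mu$ fixed, we call the weights *strongly consistent* for a class of responses if

$$m_n(X)\to m(X)\quad\text{a.s.}\tag{2}$$

for every $Y$ in the class. We abbreviate $W_{ni}=W_{ni}(X)$, $W_n=(W_{n1},\dots,W_{nn},0,\dots)$ and $T_nf=\sum_iW_{ni}f(X_i)$.

For convergence in mean, Stone [1] settled the consistency problem. Weights of sum one are consistent for all integrable $Y$ if and only if three conditions hold: $ET_nf\le CEf(X)$ for all $f\ge0$, the weights concentrate near $X$ in probability, and $\max_iW_{ni}\to0$ in probability.

Zhao and Fang [2] singled out the corresponding question for (2) as the basic problem of the large-sample theory. They gave sufficient conditions for kernel weights, removing Devroye's [3] assumption that $Y$ is bounded. Other work treats kernel estimates [4, 5], truncated and recursive estimates [6, 7], and nearest neighbor estimates [8, 9]; for the last family, [8] contains necessary and sufficient conditions. General weights are considered in [10], with sufficient conditions for almost sure convergence of the integrated squared error. We know of no characterization of (2) for general weights, and this paper gives one.

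A family $\mathcal S$ of finite sets of positive integers, containing $\emptyset$, is called *subexponential* if the number of its members of size $k$ is finite for each $k$ and is at most $e^{o(k)}$. For a sequence $a$ and $t>0$ let $L_a(t)=\{i:a_i>t\}$. For finitely supported $a\ge0$ put

$$D(a,\mathcal S)=\int_0^\infty\min_{S\in\mathcal S}|L_a(t)\,\triangle\,S|\,dt .$$

Since $a=\int_0^\infty 1_{L_a(t)}dt$, the vector $a$ is within $\ell^1$-distance $D(a,\mathcal S)$ of a positive combination of indicators of members of $\mathcal S$. Stopping times refer to the filtration $\sigma(X,X_1,\dots,X_n)$. Our conditions are the following.

**(A)** For each $\delta>0$ there is $C$ such that $ET_Nf\le CEf(X)+\delta$ for all bounded stopping times $N$ and all Borel $f$ with $0\le f\le1$.

**(B)** $\sum_iW_{ni}I(\|X_i-X\|\le\rho)\to1$ a.s. for each $\rho>0$.

**(C)** With probability one, $\max_iW_{ni}\to0$ and $D(W_n,\mathcal S)\to0$ for some subexponential family $\mathcal S$, which may depend on $X,X_1,X_2,\dots$.

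**Theorem 1.** *For any $\mu$, the weights (1) are strongly consistent for bounded responses if and only if (A), (B) and (C) hold.*

So there is only one way to average out bounded noise almost surely. The estimate must be asymptotically a mixture of arithmetic means, and these means must be few enough for a union bound.

For unbounded responses, let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Phi(0)=0$. Let $H_\Phi$ be the class of $Y$ with $E\Phi(t|Y|)<\infty$ for all $t>0$. Put $\|Y\|_\Phi=\inf\{s:E\Phi(|Y|/s)\le1\}$ and $\|f\|_\Phi=\|f(X)\|_\Phi$. The choice $\Phi(t)=t^p$ gives $L^p$.

**(A$_\Phi$)** For each $\delta>0$ there is $C$ with the following property. For every bounded stopping time $N$ there is an event $\Omega_0$, $P(\Omega_0)\ge1-\delta$, such that $E[I(\Omega_0)T_Nf]\le C\|f\|_\Phi$ for all bounded Borel $f\ge0$.

**Theorem 2.** *Assume either that $\mu$ has no atoms, or that $\Phi^{1/p}$ is convex for some $p>1$ and $W_{ni}=W_{nj}$ whenever $X_i=X_j$. Then the weights (1) are strongly consistent for $H_\Phi$ if and only if (A$_\Phi$), (B) and (C) hold.*

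For $L^1$, condition (A$_\Phi$) is Stone's inequality under optional stopping, outside a small event. It concerns only functions of the covariates, and yet it controls the tails of the noise. Both (A) and (A$_\Phi$) amount to maximal inequalities. Like Stone's inequality, they have to be verified from the geometry of the weights.

Some assumption on atoms is needed. If $X$ is constant and $m_n$ averages the last $\lceil\sqrt n\rceil$ responses, all three conditions hold, but (2) fails for $Y\ge0$ with $EY^2=\infty$. Remark 2 covers the remaining cases.

For the classical ratio estimates, (C) is exactly the gap between weak and strong pointwise consistency.

**Theorem 3.** *Let $W_{ni}(x)=K_{ni}(x,X_i)/\sum_{j\le n}K_{nj}(x,X_j)$, where the $K_{ni}\ge0$ are arbitrary Borel functions and $0/0=0$. For any $\mu$, these weights are strongly consistent for bounded responses if and only if (C) holds and, for every bounded response, $m_n(x)\to m(x)$ in probability for $\mu$-a.e. $x$.*

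Stone's conditions are inherited by dominated weights, and the hypothesis on the kernel in [2, 3] specifies the weights only up to constant factors. The next theorem says when such freedom is compatible with (2). Let $k_n(\varepsilon)$ be the least number of weights $W_{ni}$ whose sum is at least $\varepsilon$, and $\infty$ if there is no such number.

**Theorem 4.** *For any $\mu$, let $W$ be strongly consistent for bounded responses, or for $H_\Phi$. The same is true of all weights $W'$ of the form (1) with $\sum_iW'_{ni}\to1$ a.s. and $W'_{ni}\le cW_{ni}$ for some constant $c$, if and only if*

$$\sum_n2^{-k_n(\varepsilon)}<\infty\quad\text{a.s. for every }\varepsilon\in(0,1).\tag{3}$$

Call the weights *symmetric* if permuting $X_1,\dots,X_n$ permutes them in the same way.

**Theorem 5.** *Let $\mu$ have no atoms, and let $p\ge1$. Suppose that symmetric weights (1) are strongly consistent for the noiseless responses $Y=f(X)\in L^p$. Let $\kappa_n$ be nondecreasing constants with $P(k_n(1/2)\le\kappa_n)\ge1/2$ for large $n$. Then, for some $c>0$ and all large $n$,*

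$$\kappa_n\ge c(\log n)^{1/(p-1)}\quad(p>1),\qquad\qquad\kappa_n\ge n^{c}\quad(p=1).$$

*If moreover $p<2$ and $\max_iW_{ni}=O(1/\kappa_n)$ a.s., the weights are strongly consistent for all of $L^p$.*

The last assertion has no analogue for convergence in mean, as the single nearest neighbor rule shows.

The following corollary shows how the conditions are checked, and that the bound for $p>1$ is attained. It contains both theorems of [2]. For earlier improvements of [2], see [5].

**Corollary.** *Let $W_{ni}(x)$ be the ratio weights with $K_{ni}(x,u)=K((u-x)/h_n)$, where $h_n\to0$ and $c_1I(\|u\|\le r)\le K(u)\le c_2I(\|u\|\le r)$ for some $c_1,c_2,r>0$. Let $p>1$. Then (2) holds for all distributions with $E|Y|^p<\infty$ if*

$$\liminf_n\frac{nh_n^d}{(\log n)^{1/(p-1)}}>0\qquad\text{and}\qquad\frac{nh_n^d}{\log n}\to\infty.\tag{4}$$

*If $1<p<2$ and $nh_n^d$ is nondecreasing, (4) is also necessary.*

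The necessity of (C) rests on the Bernoulli theorem of Bednorz and Latała [11] and on Talagrand's majorizing measure theorem [12]. Our step is to convert their chaining decomposition into a statement about sets. The treatment of (A) and (A$_\Phi$) uses Banach's principle, its bounded version due to Bellow and Jones [13], and the factorization argument of Nikishin and Maurey [14]. Theorem 3 uses the symmetrization of Vapnik and Chervonenkis [15]. Theorem 5 adapts the counting condition of Jamison, Orey and Pruitt [16].

## § 2. Proof of the Theorems

Throughout, $c$ is a positive constant that may change from line to line, and $\Delta=(X,X_1,X_2,\dots)$ is the design. The variables $\sigma_1,\sigma_2,\dots$ are independent fair signs, independent of everything else. We write $T^*f=\sup_n|T_nf|$ and

$$\psi(\lambda)=\sup\{P(T^*f>\lambda): f\text{ bounded},\ \|f\|_\Phi\le1\}.$$

By monotone convergence, unbounded $f\ge0$ may be included in this supremum.

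We use the following combination of [11, Theorem 1.1] and the majorizing measure theorem [12]. There is an absolute constant $c_0$ with this property. If $T\subset\ell^2$ and $E\sup_{a\in T}\sum_ia_i\sigma_i\le\beta$, then there are sets $V_l\subset\ell^2$ with $|V_l|\le2^{2^l}$, $l\ge0$, such that every $a\in T$ can be written as $a=u+v$ with

$$\|u\|_1\le c_0\beta,\qquad\sum_{l\ge0}2^{l/2}\min_{w\in V_l}\|v-w\|_2\le c_0\beta.\tag{5}$$

Property (b) below is the Borel property of summability theory. Hill [17] gave a sufficient condition for it, which holds when $\|a_n\|_\infty=o(1/\log n)$. This case also follows at once from Hoeffding's inequality.

**Lemma 1.** *Let $a_n=(a_{ni})_i$ be finitely supported nonnegative sequences with $\|a_n\|_1\le1$. The following are equivalent.*

(a) *$\sum_ia_{ni}e_i\to0$ a.s. for all independent, centered, uniformly bounded $e_i$.*

(b) *$\sum_ia_{ni}\sigma_i\to0$ a.s.*

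(c) *$\|a_n\|_\infty\to0$, and $D(a_n,\mathcal S)\to0$ for some subexponential $\mathcal S$.*

*Proof.* Clearly (a) implies (b).

Assume (c), and let $|e_i|\le1$ and $0<\varepsilon<1$. Since $\sum_{S\in\mathcal S}e^{-\varepsilon^2|S|/2}<\infty$, Hoeffding's inequality and the Borel–Cantelli lemma give an a.s. finite $R$ such that $|\sum_{i\in S}e_i|\le\varepsilon|S|+R$ for all $S\in\mathcal S$. Hence every finite set $L$ satisfies

$$\Big|\sum_{i\in L}e_i\Big|\le\varepsilon|L|+2\min_{S\in\mathcal S}|L\triangle S|+R .$$

Take $L=L_{a_n}(t)$ and integrate over $0<t<\|a_n\|_\infty$. We get

$$\Big|\sum_ia_{ni}e_i\Big|\le\varepsilon+2D(a_n,\mathcal S)+R\|a_n\|_\infty,$$

which proves (a).

Now assume (b). By bounded convergence there are $n_1<n_2<\cdots$ with

$$E\sup_{n\ge n_r}\Big|\sum_ia_{ni}\sigma_i\Big|\le4^{-r}.$$

By Jensen's inequality, $\|a_n\|_\infty\le4^{-r}$ for $n\ge n_r$. Fix $r$ and apply (5) to the finite set $T=\{a_n:n_r\le n<n_{r+1}\}$, with $\beta=4^{-r}$.

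Put $s_l=2^{l+r}$. Let $\mathcal S_r$ consist of $\emptyset$ and all sets $L_w(t)$ with $l\ge0$, $w\in V_l$, $t>0$ and $s_l/2\le|L_w(t)|\le3s_l$. A given size $k\ge1$ is compatible with at most three values of $l$, and these satisfy $2^{l+r}\le2k$. Each $w$ has at most one level set of size $k$. Therefore

$$\#\{S\in\mathcal S_r:|S|=k\}\le3\cdot2^{2^{1-r}k},\tag{6}$$

and this number is zero if $2^r>2k$.

Take $a=u+v\in T$, and let $I_l=\{t>0:s_l\le|L_a(t)|<2s_l\}$. Let $w=w_l$ be a point of $V_l$ nearest to $v$. Let $J$ consist of the indices of the $2s_l$ largest positive entries of $a$ and of the $3s_l$ largest positive entries of $w$; if there are fewer positive entries, take them all. Thus $|J|\le5s_l$. For $t\in I_l$ we have $L_a(t)\subset J$, and we claim that

$$\min_{S\in\mathcal S_r}|L_a(t)\triangle S|\le4\,|(L_a(t)\triangle L_w(t))\cap J|.\tag{7}$$

If the cardinality on the right exceeds $s_l/2$, take $S=\emptyset$. Otherwise $|L_w(t)\cap J|<3s_l$, which forces $L_w(t)\subset J$. Then $L_w(t)$ differs from $L_a(t)$ in at most $s_l/2$ elements, so it belongs to $\mathcal S_r$ and can serve as $S$. This proves (7).

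The right side of (7) is at most

$$4|L_a(t)\triangle L_v(t)|+4|(L_v(t)\triangle L_w(t))\cap J| .$$

The integral of the first term over $(0,\infty)$ is at most $4\|u\|_1$. The integral of the second is at most $4\sum_{i\in J}|v_i-w_i|\le4\sqrt{5s_l}\,\|v-w\|_2$. The sets $I_l$ are disjoint, and $|L_a(t)|<2^r$ outside their union. By (5),

$$D(a,\mathcal S_r)\le2^r\|a\|_\infty+4\|u\|_1+4\sqrt5\,2^{r/2}\sum_l2^{l/2}\|v-w_l\|_2\le c\,2^{-r}.\tag{8}$$

The members of $T$ have finitely many level sets in all. So we may replace $\mathcal S_r$ by a finite subfamily containing $\emptyset$ without losing (8). Having done so, put $\mathcal S=\bigcup_r\mathcal S_r$. Then $D(a_n,\mathcal S)\to0$.

If $\mathcal S$ has a member of size $k$, let $r(k)$ be the least $r$ for which $\mathcal S_r$ has one. Each $\mathcal S_r$ is finite, so $r(k)\to\infty$. By (6), $\mathcal S$ has at most $3\log_2(2k)\,2^{2^{1-r(k)}k}=e^{o(k)}$ members of size $k$. This proves (c). ∎

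In particular, the event in (C) is measurable.

**Remark 1.** Suppose $a_n$ is uniform on $S_n\subset\{1,\dots,n\}$, as for window, histogram and nearest neighbor rules. Then (c) says that $|S_n|\to\infty$ and that, for each $\delta>0$, at most $e^{o(k)}$ of the sets $S_n$ of size $k$ can be pairwise more than $\delta k$ apart. Indeed, for large $k$ such sets need distinct approximants in $\mathcal S$. Conversely, one builds $\mathcal S$ from maximal $\delta_kk$-separated subfamilies, with $\delta_k\to0$ slowly. This is an entropy condition of the kind found in [15].

**Lemma 2.** *The following are equivalent:* (a) *condition (A$_\Phi$);* (b) *$T^*f<\infty$ a.s. whenever $f\ge0$ and $f(X)\in H_\Phi$;* (c) *$\psi(\lambda)\to0$ as $\lambda\to\infty$.*

*Proof.* Clearly (c) implies (b). If (c) fails, there are $\delta>0$ and bounded $f_k\ge0$ with $\|f_k\|_\Phi\le1$ and $P(T^*f_k>4^k)\ge\delta$. The series $f=\sum2^{-k}f_k$ converges in $H_\Phi$, and $P(T^*f=\infty)\ge\delta$. So (b) implies (c).

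Assume (a). For bounded $f\ge0$ with $\|f\|_\Phi\le1$, stop when $T_nf$ first exceeds $\lambda$, or at time $n_0$ at the latest. Markov's inequality gives $P(\max_{n\le n_0}T_nf>\lambda)\le\delta+C/\lambda$, and (c) follows.

Assume (c), and choose $\lambda$ with $\psi(\lambda)\le\delta/2$. Fix $N$. The set $G$ of random variables $g$ with $0\le g\le1$ and $Eg\ge1-\delta/2$ is convex and weakly compact in $L^2(P)$. The set $F$ of bounded $f\ge0$ with $\|f\|_\Phi\le1$ is convex. For each $f\in F$, the variable $g=I(T_Nf\le\lambda)$ belongs to $G$ and satisfies $E(gT_Nf)\le\lambda$. By the minimax theorem, a single $g\in G$ satisfies this inequality for all $f\in F$. Take $\Omega_0=\{g\ge1/2\}$ and $C=2\lambda$. ∎

The next lemma imitates the noise by a randomly chosen function of the covariate.

**Lemma 3.** *Under either assumption of Theorem 2, $\psi(\lambda)\to0$ implies*

$$\sup_{\|Y\|_\Phi\le1}P\big(\sup_n|m_n(X)|>\lambda\big)\to0\qquad(\lambda\to\infty).$$

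*If $\mu$ has no atoms, this supremum is at most $\psi(\lambda/2)$.*

*Proof.* Let $Q$ be the set of atoms of $\mu$. We treat $YI(X\notin Q)$ and $YI(X\in Q)$ separately.

First let $Y$ vanish on $\{X\in Q\}$, and fix a horizon $n_0$. By truncation we may assume $|Y|\le M$. Represent $Y$ as $F(X,U)$, with $U$ uniform on $[0,1]$ and independent of $X$, and $|F|\le M$. Split $R^d\setminus Q$ into finitely many Borel cells of $\mu$-measure at most $\eta$. Give the $j$th cell its own uniform variable $U_j$, independently of the other cells and of $\Delta$. Define $f(u)=F(u,U_j)$ on that cell, and $f=0$ on $Q$.

Except with probability at most $n_0^2\eta$, no cell contains two of $X_1,\dots,X_{n_0}$. For such designs, $(f(X_i))_{i\le n_0}$ and $(Y_i)_{i\le n_0}$ have the same conditional law.

Next, $\int\Phi(|f|)d\mu$ is a sum of independent terms, one for each cell. Its mean is at most 1 and its variance is at most $\Phi(M)^2\eta$. Hence $\|f\|_\Phi\le2$ except with probability at most $\Phi(M)^2\eta$. Since $f$ is independent of $\Delta$,

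$$P\big(\max_{n\le n_0}|m_n(X)|>\lambda\big)\le\psi(\lambda/2)+(n_0^2+\Phi(M)^2)\eta .$$

Let $\eta\to0$, remove the truncation, and let $n_0\to\infty$.

Now let $Y$ vanish on $\{X\notin Q\}$, under the second assumption. For each $u\in Q$ take i.i.d. variables $Y_{u,1},Y_{u,2},\dots$ with the law of $Y$ given $X=u$, independently over $u$ and of $\Delta$. Assign $Y_{u,k}$ to the $k$th observation located at $u$. Put

$$f(u)=\sup_k\frac1k\sum_{j\le k}|Y_{u,j}|\quad(u\in Q),\qquad f=0\text{ elsewhere}.$$

Tied covariates have equal weights, so $|m_n(X)|\le T_nf$. Apply Jensen's inequality to $\Phi^{1/p}$, and then Doob's $L^p$ inequality to the reversed martingale of sample means. This gives $E\int\Phi(f)d\mu\le c$. By convexity, $P(\|f\|_\Phi>s)\le c/s$ for $s\ge1$. Again $f$ is independent of $\Delta$, so for $\lambda\ge1$ the probability in the lemma is at most $c\lambda^{-1/2}+\psi(\lambda^{1/2})$. ∎

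**Proof of Theorem 1.** *Sufficiency.* Let $|Y|\le1/2$. Given $\Delta$, the variables $Y_i-m(X_i)$ are independent, centered and bounded. By (C) and Lemma 1, $m_n(X)-T_nm\to0$ a.s.

For continuous $g$ with $|g|\le1/2$, condition (B) gives $T_ng\to g(X)$ a.s. Writing $f=|m-g|$, we obtain

$$\limsup_n|T_nm-m(X)|\le T^*f+f(X).\tag{9}$$

By (A) and the stopping argument of Lemma 2, $P(T^*f>\lambda)\le(CEf(X)+\delta)/\lambda$. Continuous functions are dense in $L^1(\mu)$, so the right side of (9) can be made arbitrarily small in probability. This proves (2).

*Necessity.* The response $Y_i=\sigma_i$ gives (C), by Fubini's theorem and Lemma 1. The response $Y=1$ gives $\sum_iW_{ni}\to1$. The responses $\min(1,\|X-q\|)$, with $q$ rational, show that almost surely

$$\limsup_n\sum_iW_{ni}\min(1,\|X_i-X\|)\le2\inf_q\|X-q\|=0 .$$

Hence (B) holds.

For (A), consider the Borel sets modulo null sets, with the complete metric $\mu(A\triangle A')$. Since $E|T_nf|\le nE|f(X)|$, the classes

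$$\mathcal F_k=\{A:E\sup_{n\ge k}|T_n1_A-T_k1_A|\le\delta/2\}$$

are closed. By consistency and bounded convergence they cover the space. By Baire's theorem, some $\mathcal F_k$ contains a closed ball with center $A_0$ and radius $\eta>0$.

If $\mu(A)\le\eta$, both $A_0\cup A$ and $A_0\setminus A$ lie in this ball, and the difference of their indicators is $1_A$. Also $\max_{n\le k}T_n1_A\le\sum_{i\le k}1_A(X_i)$. Thus $ET^*1_A\le\delta+k\mu(A)$. With $C=\max(k,1/\eta)$, we get $ET^*1_A\le\delta+C\mu(A)$ for every $A$. Integrating over $A=\{f>t\}$, $0<t<1$, gives (A). ∎

**Proof of Theorem 2.** Necessity follows from Theorem 1 and Lemma 2.

For sufficiency, note that $E\Phi(f(X)/s)\le\Phi(1/s)Ef(X)$ when $0\le f\le1$. For such $f$, therefore, $\|f\|_\Phi\to0$ uniformly as $Ef(X)\to0$. So (A$_\Phi$) implies (A), and Theorem 1 applies to bounded responses.

Let $Y\in H_\Phi$ and $Z=YI(|Y|>M)$. Then

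$$\limsup_n|m_n(X)-m(X)|\le\sup_n\Big|\sum_iW_{ni}Z_i\Big|+E(|Z|\mid X)\quad\text{a.s.}\tag{10}$$

As $M\to\infty$, both $\|Z\|_\Phi$ and $E|Z|$ tend to zero. By Lemmas 2 and 3, the right side of (10) tends to zero in probability. ∎

**Remark 2.** Theorem 2 holds for all $\mu$, $\Phi$ and weights (1) after the following change. Attach independent uniform marks to the covariates, and let $f$ and $N$ in (A$_\Phi$) depend on the marks. Every response can be represented as a function of the marked covariate, so Lemma 2 then gives the conclusion of Lemma 3 directly.

**Proof of Theorem 3.** Necessity follows from Theorem 1 and Fubini's theorem.

For sufficiency, let $Y$ be bounded. Fix $x$ such that $m_n(x)\to m(x)$ in probability and the array $W_{ni}(x)$ almost surely has the properties in Lemma 1. Almost every $x$ qualifies. Write

$$U_n=\sum_iK_{ni}(x,X_i)Y_i,\qquad V_n=\sum_iK_{ni}(x,X_i),$$

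and let primes denote the same quantities for an independent copy of the sample.

Exchange $(X_i,Y_i)$ and $(X_i',Y_i')$ whenever $\sigma_i=-1$. This preserves the joint law and leaves $V_n+V_n'$ unchanged. Hence the sequence $(U_n-U_n')/(V_n+V_n')$ has the same law as a sequence bounded in absolute value by

$$\Big|\sum_iW_{ni}(x)\sigma_iY_i\Big|+\Big|\sum_iW'_{ni}(x)\sigma_iY_i'\Big| .$$

Given both samples, this tends to zero a.s. by Lemma 1. The same argument applies with $Y=1$. Almost surely, then, both $U_n-U_n'$ and $V_n-V_n'$ are $o(V_n+V_n')$.

For large $n$, the denominators $V_n$ and $V_n'$ are therefore both zero or both positive, and it follows that $m_n(x)-m_n'(x)\to0$ a.s. Now condition on the first sample. Since $m_n'(x)\to m(x)$ in probability, the numerical sequence $m_n(x)$ must converge to $m(x)$. ∎

**Proof of Theorem 4.** *Sufficiency.* The weights $W'$ inherit (A) and (B). To check (C), condition on $\Delta$ and put $k=k_n(\varepsilon)$. For large $n$ we have $2\le k<\infty$, by (3) and (B).

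The $k-1$ largest $W_{ni}$ have sum less than $\varepsilon$, so their indices contribute at most $c\varepsilon$ to $|\sum_iW'_{ni}\sigma_i|$. At the other indices, $W'_{ni}\le c\varepsilon/(k-1)$. By Hoeffding's inequality, these contribute more than $\varepsilon$ with probability at most $2\exp(-\varepsilon(k-1)/(2c))$.

For every positive integer $M$ we have $k_n(\varepsilon)-1\ge M(k_n(\varepsilon/M)-1)$. Taking $M\ge2c/\varepsilon$, we see from (3) that these probabilities are summable. Hence $\sum_iW'_{ni}\sigma_i\to0$ a.s. By Lemma 1 and Theorem 1, $W'$ is strongly consistent for bounded responses.

For $Y\in H_\Phi$, take $Z$ as in (10). The consistency of $W$ gives $\limsup_n\sum_iW'_{ni}|Z_i|\le cE(|Z|\mid X)$, which tends to zero a.s. as the truncation level grows.

*Necessity.* For a fixed array of signs $\theta_{ni}$, put $W'_{ni}=\rho_n(2+\theta_{ni})W_{ni}$, where $\rho_n\in[1/3,1]$ is chosen to preserve the total weight. Consistency of $W$ and $W'$ for the response $Y_i=\sigma_i$ gives $\sum_iW_{ni}\theta_{ni}\sigma_i\to0$ a.s.

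By Fubini's theorem, this remains true when the $\theta_{ni}$ are independent fair signs. Given $\Delta$ and $(\sigma_i)$, the events $\{\sum_iW_{ni}\theta_{ni}\sigma_i\ge\varepsilon\}$ are then independent, with probabilities at least $2^{-k_n(\varepsilon)-1}$. The second Borel–Cantelli lemma gives (3). ∎

**Proof of Theorem 5.** Take $\Phi(t)=t^p$. By Lemma 2 we can fix $\lambda\ge1$ with $\psi(\lambda/2)<1/64$. For large $J$ put

$$\tau=\frac1{4\kappa_{2^J}},\qquad W_i^*=\sup_nW_{ni},\qquad H=\sum_iW_i^*I(W_i^*\ge\tau).$$

We bound $H$ from below and from above.

Let $n=2^j$ with $J/2<j\le J$. If $k_n(1/2)\le\kappa_{2^J}$, the weights $W_{ni}\ge\tau$ have sum at least $1/4$. Let $\eta_j\in[0,1]$ be the sum of the weights $W_{ni}\ge\tau$ with $n/2<i\le n$. By symmetry $E\eta_j\ge1/16$. Hence the average of the $\eta_j$ exceeds $1/32$ with probability at least $1/32$. The index ranges are disjoint, so

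$$P(H>J/64)\ge1/32.\tag{11}$$

Next put $b=2\lambda/\tau$ and $A=1+p\int_1^by^{p-2}dy$. Take $Y\in[0,b]$ independent of $X$, with $P(Y>y)=1/(A\max(1,y))$ for $0\le y<b$. Then $EY^p=1$. If $W_i^*\ge\tau$, then $P(W_i^*Y_i>\lambda\mid\Delta)=W_i^*/(\lambda A)$. By Lemma 3,

$$\psi(\lambda/2)\ge P\big(\sup_iW_i^*Y_i>\lambda\big)\ge E\big(1-e^{-H/(\lambda A)}\big)\ge\tfrac12P(H>\lambda A).$$

Comparison with (11) gives $\lambda A\ge J/64$. Here $A\le c\,\kappa_{2^J}^{\,p-1}$ if $p>1$, and $A=1+\log(8\lambda\kappa_{2^J})$ if $p=1$. Since $\kappa_n$ is nondecreasing, both lower bounds follow.

Under the additional assumptions, $\max_iW_{ni}=o(1/\log n)$ a.s., so (C) holds. The derivations of (A$_\Phi$) and (B) used only noiseless responses. Theorem 2 completes the proof. ∎

**Proof of the Corollary.** Let $B(x,h)$ be the closed ball. We use three standard facts, valid for every $\mu$; see [3] and [18, Lemma 6.2].

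- For $\mu$-a.e. $x$, $\liminf_{h\to0}\mu(B(x,h))/h^d>0$.
- For $0\le g\in L^1(\mu)$, the supremum $Mg(x)$ of the $\mu$-averages of $g$ over balls centered at $x$ is finite $\mu$-a.e.
- For all $u$ and $s>0$, $\mu\{x:\mu(B(x,\|u-x\|))\le s\}\le cs$.

Put $\pi_n=\mu(B(X,rh_n))$. By (4), $n\pi_n/\log n\to\infty$ a.s. By Chernoff's bound, this ball eventually contains at least $n\pi_n/2$ of $X_1,\dots,X_n$. So (B) holds, and eventually $W_{ni}\le c/(n\pi_n)=o(1/\log n)$, which gives (C). By Theorem 2 and Lemma 2, it remains to show that $T^*f<\infty$ a.s. for $0\le f\in L^p(\mu)$.

For large $n$ define $j$ and $l$ by $2^{j-1}<n\le2^j$ and $2^{l-1}<2^j\pi_n\le2^l$. Let $B_{jl}=\{u:\mu(B(X,\|u-X\|))\le2^{l-j}\}$. This is an increasing union of balls centered at $X$, with measure at most $2^{l-j}$. We have

$$T_nf\le c\,S_{jl},\qquad S_{jl}=2^{-l}\sum_{i\le2^j}f(X_i)I(X_i\in B_{jl}).$$

By (4), $j\le L2^{l(p-1)}$ for some integer $L=L(X)$. Fix $L$, and consider all pairs of positive integers $(j,l)$ satisfying this inequality.

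By the third fact, the probability that $S_{jl}$ contains a term with $f(X_i)>2^l$ is at most $c2^l\mu(f>2^l)$. This is summable over our pairs, because $f\in L^p$.

Given $X$, the terms with $f(X_i)\le2^l$ form a sum of independent variables in $[0,1]$. Its mean is at most $Mf(X)$, and its variance is at most $v=2^{-l(q-1)}M(f^q)(X)$, where $q=\min(p,2)$. By Bennett's inequality it exceeds $Mf(X)+\lambda$ with probability at most $(ev/\lambda)^\lambda$. For $\lambda=p/(q-1)$ this bound is $O(2^{-lp})$, again summable over our pairs. Thus $T^*f<\infty$ a.s.

For necessity, take $\mu$ uniform on the unit cube. The expected number of observations in the window is at most $cnh_n^d$, and by (B) the window is nonempty with probability tending to one. So Theorem 5 applies with $\kappa_n=4cnh_n^d$. It gives the first condition in (4), which implies the second when $p<2$. ∎
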